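# Sublinear quantum training of kernel classifiers with tight dependence on the degree and the accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantum complexity of training a kernel classifier on $n$ points in $\mathbb R^d$, given coherent access to their coordinates. For the polynomial kernel of degree $q$ and margin error $\epsilon$, Li, Chakrabarti and Wu gave the bound $\tilde O(q\sqrt n/\epsilon^4+q\sqrt d/\epsilon^8)$. We show that once $n$ and $d$ exceed a fixed polynomial in $q/\epsilon$ and $\log n$, the query complexity of finding a support-vector expansion is
$$\tilde\Theta\Big(\frac{\sqrt n}{\epsilon^2}+\frac{\sqrt{qn}}{\epsilon^{3/2}}+\frac{\sqrt{qd}}{\epsilon^2}\Big).$$
For the Gaussian kernel of bandwidth $s$, the same upper bound holds with $\sqrt q$ replaced by $1/s$, where the earlier dependence was $1/s^4$. It is tight when moreover $d\le\epsilon n$. With quantum-readable working memory, the running time matches these bounds up to an additive $\mathrm{poly}(q/\epsilon)$ term.

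## 1 Introduction

**Motivations.** Let $X_1,\dots,X_n$ be points of the unit ball of $\mathbb R^d$ with labels $y_i\in\{\pm1\}$, and let $\mathcal K(a,b)=\langle\Psi(a),\Psi(b)\rangle$ be a kernel. The margin of the data is
$$\sigma=\max_{\|h\|\le1}\min_{i\in[n]}y_i\langle h,\Psi(X_i)\rangle .$$
An *$\epsilon$-classifier* is a vector $\alpha\in\mathbb R_{\ge0}^n$, given by its nonzero entries, such that
$$\bar h=\sum_i\alpha_iy_i\Psi(X_i)\quad\text{satisfies}\quad\|\bar h\|\le1,\qquad \min_i y_i\langle\bar h,\Psi(X_i)\rangle\ge\sigma-\epsilon. \tag{1}$$
This is the usual support-vector form, and the sublinear algorithms of [1, 2] produce it. We consider the polynomial kernel $(a\cdot b)^q$ and the Gaussian kernel $\exp(-\|a-b\|^2/2s^2)$ with $0<s\le1$.

**Quantum input model:** one coherent query returns an entry $X_i(j)$ or a label $y_i$. For the Gaussian kernel, the norms $\|X_i\|$ can also be queried.

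Clarkson, Hazan and Woodruff [2] also assume known norms. Section 5.3 shows that the assumption cannot be dropped for the Gaussian kernel.

The main theorem of Li, Chakrabarti and Wu [1] gives complexity $\tilde O(\sqrt n+\sqrt d)$ when the kernel and $\epsilon$ are fixed. Their explicit bounds for the two kernels are
$$\tilde O\Big(\frac{q\sqrt n}{\epsilon^4}+\frac{q\sqrt d}{\epsilon^8}\Big)\qquad\text{and}\qquad\tilde O\Big(\frac{\sqrt n}{s^4\epsilon^4}+\frac{\sqrt d}{s^4\epsilon^8}\Big). \tag{2}$$
The factors $q$ and $s^{-4}$ are those of the classical algorithm [2]. So (2) gives no speedup in the parameter that controls the expressive power of the kernel. We ask how the complexity really depends on this parameter, jointly with $\epsilon$.

**Contributions.** For the Gaussian kernel put $q=\lceil s^{-2}\rceil$. Define
$$B=\frac{\sqrt n}{\epsilon^2}+\frac{\sqrt{qn}}{\epsilon^{3/2}}+\frac{\sqrt{qd}}{\epsilon^2}.$$

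**Theorem 1 (Main theorem).** *For both kernels and all $\epsilon\in(0,1/2]$, a quantum algorithm finds an $\epsilon$-classifier with $O(\epsilon^{-2})$ nonzero entries, with probability at least $2/3$, using*
$$\tilde O\big(B+\epsilon^{-2}\min\{d,q\epsilon^{-4}\}\big)\text{ queries}\quad\text{and}\quad\tilde O\big(B+\mathrm{poly}(q/\epsilon)\big)\text{ time}. \tag{3}$$
*Conversely, there is a constant $C$ such that for $\epsilon\le1/C$, $n\ge C\epsilon^{-2}$ and $d\ge Cq^2\epsilon^{-4}\log n$, finding an $\epsilon$-classifier with probability $2/3$ requires*

- *$\Omega(B)$ queries for the polynomial kernel;*
- *$\Omega\big(\sqrt n/\epsilon^2+\sqrt n/(s\epsilon^{3/2})\big)$ queries for the Gaussian kernel.*

The extra query term in (3) never exceeds $\sqrt{qd}/\epsilon^4$, so our query bound improves on (2) for all parameters. The term is absorbed into $B$ when $d\ge q/\epsilon^8$. On large data the query complexity is therefore $\tilde\Theta(B)$ for the polynomial kernel, and also for the Gaussian kernel when $d\le\epsilon n$. In particular, degrees up to $1/\epsilon$ do not increase the coefficient of $\sqrt n$ at all.

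**Related works.**

- The closest results are [1, 2], and we know of no later improvement of (2) in $q$ or $s$. For the linear kernel, Li, Wang, Chakrabarti and Wu [3] obtained $\tilde O(\sqrt n/\epsilon^4+\sqrt d/\epsilon^7)$.
- The accuracy dependence has been improved for zero-sum games over two simplices [4, 5], and classically for matrix games accessed through matrix-vector products [6]. These works have a different geometry or input model.
- The quantum Alphatron [7] estimates a polynomial kernel matrix entry by entry. The works [8, 9] study training and inference when the feature map is given by a quantum circuit.
- We borrow several ideas. The $\ell^2$ sampling of feature vectors is from [2]. Keeping a working set of violated constraints goes back to Clarkson [10], and our accounting of Grover searches resembles [11]. Our random levels resemble precision sampling [12], and expanding about a nearby point is the principle of the fast Gauss transform [13]. We also use the dyadic blocks of [14] and the heavy/light splitting of [15, 16]. Our lower bounds use composed functions, as in [17].

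## 2 Preliminaries

**Quantum oracle and complexity measure.** The data oracle is $|i,j,z\rangle\mapsto|i,j,z\oplus X_i(j)\rangle$, and labels and norms are read in the same way. *Time* counts queries, gates, arithmetic operations on words (treated as exact), and coherent reads of classical tables written by the algorithm, as in [4, 5]. The gate counts of [1] do not assume such memory, and our query bounds do not depend on it. A *cost* bound applies to both queries and time.

**Notations.** $\tilde O$ hides factors polylogarithmic in $ndq/\epsilon$. Let
$$L=\lceil C_0\log(2ndq/\epsilon)\rceil,\qquad\eta=L^{-C_1},$$
where $C_1$ is a large absolute integer and $C_0$ is large given $C_1$. We write $x\lesssim x'$ if $x\le L^{O(1)}x'$ with an exponent independent of $C_1$. Thus $x\lesssim\eta x'$ implies $x\le x'/100$.

A probability is *negligible* if it is at most $\mathrm{poly}(ndq/(\epsilon\eta))\,e^{-\Omega(L)}$. We suppress negligible failure probabilities in Section 3.

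**Quantum subroutines.**

*Fact 1 (amplitude amplification [18, 19]).* Suppose a quantum algorithm outputs a value and accepts with probability $p$. With $O(M)$ uses of it and its inverse, one can draw a sample of its output conditioned on acceptance. The attempt succeeds with probability between $\frac12\min\{1,M^2p\}$ and $O(M^2p)$, and otherwise reports failure.

*Fact 2 (see [16]).* All marked items in a list of length $D$ can be found at cost $\tilde O(\sqrt{D(m+1)})$, where $m$ is their unknown number.

*Fact 3 (mean estimation [20]).* With $O(M)$ uses of a circuit generating a real random variable $Z$, and of its inverse, one can estimate $\mathbb EZ$ within $\sqrt{\operatorname{Var}Z}/M$ with probability $0.99$. The time overhead is polylogarithmic.

**Sampling.** An *$\ell^2$ sample* of a known vector $w$ is an index $J$ drawn with probability $w_J^2/\|w\|^2$. For any $z$, the variable $\|w\|^2z_J/w_J$ has mean $w\cdot z$ and second moment at most $\|w\|^2\|z\|^2$.

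Pad $d$ to a power of two. A *hash* $U:[d]\to[0,1)$ takes its binary digits from a uniformly random affine map over $\mathbb F_2$, so its values are uniform and pairwise independent. A *sketch with rates* $\pi\in[0,1]^d$ is the diagonal matrix $S$ with $S_{jj}=\pi_j^{-1/2}$ if $U(j)<\pi_j$ and $S_{jj}=0$ otherwise. We have $\mathbb E\|Sz\|^2\le\|z\|^2$. If $v,v'$ vanish wherever $\pi$ does, then
$$\mathbb E\langle Sv,Sz\rangle=v\cdot z,\qquad\operatorname{Cov}\big(\langle Sv,Sz\rangle,\langle Sv',Sz\rangle\big)=\sum_{j:\pi_j>0}v_jv'_jz_j^2\Big(\frac1{\pi_j}-1\Big). \tag{4}$$

**Medians.** Our estimators use precomputed random tables as well as measurements. Suppose an estimator succeeds with probability $3/4$ over both. The median of $L$ copies with independent tables then fails with probability $e^{-\Omega(L)}$. Now fix polynomially many possible inputs before the tables are drawn. By Markov's inequality and a union bound, all but a negligible fraction of tables give negligible failure probability on *every* one of these inputs. The inputs may then be chosen adaptively, and the estimator may be used inside Fact 1.

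## 3 Kernel-based classification

We treat both kernels at once. Call feature vectors $\Phi_1,\dots,\Phi_n$ *narrow of degree $q$* if
$$\Phi_i=\bigoplus_{r\ge0}\mu_{i,r}X_i^{\otimes r},\qquad\sum_r\mu_{i,r}^2\le1,\qquad\mu_{i,r}=0\ \text{ unless }\ q_i-L\sqrt{q_i}\le r\le q_i,$$
for integers $1\le q_i\le q$. We require that $q_i$ and $\mu_{i,r}$ be computable in time $\tilde O(1)$ from $r$ and the label and norm oracles at $i$. Labels are absorbed into the $\mu_{i,r}$, so $\sigma=\max_{\|h\|\le1}\min_i\langle h,\Phi_i\rangle$.

**Theorem 2.** *For narrow feature vectors, a quantum algorithm with complexity (3) returns, with probability at least $2/3$, a vector $\alpha\ge0$ with at most $\epsilon^{-2}$ nonzero entries and $\|\alpha\|_1\le1/\epsilon$, such that $\bar h=\sum_i\alpha_i\Phi_i$ satisfies $\|\bar h\|\le1$ and $\min_i\langle\bar h,\Phi_i\rangle\ge\sigma-8\epsilon$.*

### 3.1 Techniques

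**Averaging by search effort.** We run a perceptron that looks for violated constraints by Grover search and enforces every constraint it has ever found. The output averages the iterates, giving more weight to those on which a violation was harder to find. A large violation must be searched for more often, but it is also cheaper to detect.

**Expanding about a pivot.** A degree-$q$ kernel is negligible except on pairs within distance $\tilde O(q^{-1/2})$, up to sign. To evaluate the classifier at a point $b$, we find a nearby support vector $c$, called a pivot. Given $b\cdot c$, the classifier is essentially a polynomial of logarithmic degree in $b-c$.

**Random levels.** We cannot afford to learn every support vector accurately. Each one gets a random sampling budget. Regions with many support vectors, where accuracy matters most, then contain a pivot with a large budget.

**One expensive number.** Only the estimate of $b\cdot c$ costs a factor $\sqrt q$. An error in it essentially rescales the value of the classifier, which is tolerable when the target margin is small. When the target margin is large, the perceptron makes fewer updates. This tradeoff gives the term $\sqrt{qn}/\epsilon^{3/2}$.

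### 3.2 Quantum speedup for the perceptron

Fix a target margin $\tau\in[\epsilon,1]$. The *violation* of row $i$ by the current vector $h$ is $v_i=\tau-\langle h,\Phi_i\rangle$. An *update with row $i$* is
$$h\leftarrow(1-\epsilon\tau)h+\epsilon\Phi_i .$$
Put $T=\ln(1+\tau/\epsilon)/(\epsilon\tau)\le\epsilon^{-2}$. The following is proved in Section 3.3.

**Proposition 1.** *Suppose $h$ starts at $0$, undergoes at most $T$ adaptively chosen updates, and always has norm at most $1$. There is a data structure with these properties.*

1. *It selects a growing set $\mathcal C$ of columns, of expected size $\tilde O(qT^2)$. Given the entries of the update rows in $\mathcal C$, it is maintained with $\tilde O(T\sqrt{qd})$ queries and $\tilde O(T\sqrt{qd}+\mathrm{poly}(q/\epsilon))$ time in expectation.*
2. *For $i\in[n]$ and $\delta\in[\epsilon,1]$ it returns $\hat v_i(\delta)$ with*
$$|\hat v_i(\delta)-v_i|\le(\delta+|v_i|)/10. \tag{5}$$
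*This reads $X_i$ only in $\mathcal C$ and costs $\tilde O\big(\sqrt q(1+\tau/\delta)+1/\sqrt{\epsilon\delta}\big)$.*

**Algorithm 1** (input $\tau$). Start with $h=0$, working set $\mathcal W=\emptyset$, and $\lambda=1/n$. Repeat the following *step*.

1. For each $\delta\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $\delta\le1$, consider the routine "pick $i\in[n]$ uniformly and accept if $\hat v_i(\delta)>4\delta$". Apply Fact 1 to it $L$ times, with $M_\delta=\lceil\sqrt{n\lambda\delta/\epsilon}\rceil$.
2. If no row is found, record $h$ with weight $\lambda$ and double $\lambda$. If the total recorded weight has reached $40L$, return the weighted average $\bar h$ of the recorded vectors.
3. If rows are found, add them all to $\mathcal W$ and reset $\lambda=1/n$. While some $i\in\mathcal W$ has $\hat v_i(\epsilon)>2\epsilon$, update with such a row. If an update would bring the total number above $T$, stop and report failure.

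Throughout, the entries of $X$ in $\mathcal W\times\mathcal C$ are read once and stored.

*Proof of Theorem 2.* By (5), an update row has $v_i>\epsilon$, and a row with $v_i>3\epsilon$ has $\hat v_i(\epsilon)>2\epsilon$. So all rows of $\mathcal W$ have $v_i\le3\epsilon$ at the start of each step. Also by (5), the test in line 1 accepts if $v_i>5\delta$, and accepts only if $v_i>3\epsilon$. Hence a step that finds rows enlarges $\mathcal W$ and triggers an update. There are at most $\min\{n,T+1\}$ such steps.

*Norm and number of updates.* If $\|h\|\le1$ and $v_i>\epsilon$, the squared norm after an update is at most
$$(1-\epsilon\tau)^2+2\epsilon(1-\epsilon\tau)(\tau-\epsilon)+\epsilon^2=1-\epsilon^2\tau^2-\epsilon^2(1-2\epsilon\tau)\le1 .$$
The coefficients of $h$ are nonnegative and sum to at most $1/\tau$. Let $h^*$ attain $\sigma$. After $t$ updates,
$$1\ge\langle h,h^*\rangle\ge\frac\sigma\tau\big(1-(1-\epsilon\tau)^t\big).$$
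If $\sigma\ge\tau+\epsilon$, this forces $t\le T$. So failure implies $\sigma<\tau+\epsilon$.

*Margin of the average.* Let $p_\delta$ be the acceptance probability of the routine in line 1. Call a step *light* if $M_\delta^2p_\delta\le1$ for all $\delta$. Any other step finds a row except with probability $2^{-L}$, so every recording step is light.

Fix a row $i$ and a light step with $v_i>5\epsilon$. Take the largest scale with $5\delta<v_i$. Since $v_i\le2$, we have $\delta\ge v_i/10$. By Fact 1, the step finds $i$ with probability at least
$$\frac12M_\delta^2p_\delta\cdot\frac{1}{2np_\delta}\ge\frac{\lambda v_i}{40\epsilon}.$$
Let $P_u$ be the conditional probability that step $u$ finds $i$. The process
$$\mathbf 1[i\text{ is not found in steps }1,\dots,m]\cdot\exp\Big(\sum_{u\le m}P_u\Big)$$
is a nonnegative supermartingale. So, except with probability $e^{-L}$, the $P_u$ sum to at most $L$ over the steps before $i$ is first found. These steps include all recording steps with $v_i>5\epsilon$. Hence $\sum\lambda v_i\le40\epsilon L$ over those recording steps.

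The total weight is at least $40L$, so the weighted average of $v_i$ is at most $6\epsilon$. Thus $\min_i\langle\bar h,\Phi_i\rangle\ge\tau-6\epsilon$.

*Complexity.* The recorded weights sum to $O(L)$. In a step that finds rows, $\lambda$ equals $1/n$ plus the weight recorded since the last reset. There are at most $n$ such steps, so $\sum\lambda=O(L)$ over all steps. There are $\tilde O(T)$ steps, so Cauchy–Schwarz gives $\sum\sqrt\lambda=\tilde O(1/\sqrt{\epsilon\tau})$.

By Proposition 1, line 1 costs $\tilde O\big(\sqrt{n\lambda}\,(\sqrt{q/\epsilon}+\sqrt q\,\tau/\epsilon+1/\epsilon)\big)$. Since $\epsilon\le\tau\le1$, its total cost is
$$\tilde O\Big(\sqrt{\frac n{\epsilon\tau}}\Big(\sqrt{\frac q\epsilon}+\frac{\sqrt q\,\tau}\epsilon+\frac1\epsilon\Big)\Big)=\tilde O\Big(\frac{\sqrt{qn}}{\epsilon^{3/2}}+\frac{\sqrt n}{\epsilon^2}\Big).$$
The data structure takes $\tilde O(\sqrt{qd}/\epsilon^2)$ queries. Since $|\mathcal W|=\tilde O(T)$, reading $\mathcal W\times\mathcal C$ takes $\tilde O(\epsilon^{-2}\min\{d,q\epsilon^{-4}\})$ queries. The estimates in line 3 use only stored data and $\tilde O(\mathrm{poly}(q/\epsilon))$ time.

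*Choice of $\tau$.* Run a binary search over the multiples of $\epsilon$. Count $\tau=0$ as a success with $\bar h=0$, and $\tau>1$ as a failure. The search ends with a success at some $\tau$ and a failure at $\tau+\epsilon$. Then $\sigma<\tau+2\epsilon$, and the margin of $\bar h$ is at least $\tau-6\epsilon\ge\sigma-8\epsilon$. Stopping at a large constant multiple of the expected complexity makes the bounds worst-case. ∎

### 3.3 Quantum speedup for kernel evaluation

We build a separate structure for each power of two $q'<2q$, and evaluate row $i$ with the one satisfying $q'/2<q_i\le q'$. It suffices to describe one structure, so we rename $q'$ as $q$ and keep $L$ and $\eta$ unchanged.

#### 3.3.1 Sampling columns

**Lemma 1.** *Let $c$ be a row of $X$, and let $R,K\ge1$ be integers. Each of the following takes $\tilde O(\sqrt{RKd})$ queries and $\tilde O(\sqrt{RKd}+RK)$ time in expectation:*

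- *(a) listing the sets $\{j:U_l(j)<Kc_j^2\}$ for $R$ random hashes $U_1,\dots,U_R$;*
- *(b) drawing $RK$ independent $\ell^2$ samples of $c$, provided $\|c\|^2\ge1/2$;*
- *(c) estimating $\|c\|^2$ within $1/(RK)$.*

*Proof.* If $RK\ge d$, read the whole row first, so that no further queries are needed. Use Fact 2 to list $H=\{j:c_j^2\ge1/(RK)\}$, which has at most $RK$ elements.

(a) Check the elements of $H$ by scanning them in the following way. Any $j$ with $c_j^2\le 2^{-e}/K$ can qualify for $U_l$ only if the first $e$ digits of $U_l(j)$ vanish. For $j\notin H$ we may take $e=\lfloor\log_2R\rfloor$. These candidates form an affine subspace (possibly empty) of expected size $O(d/R)$, which we parametrize by Gaussian elimination. At most $K$ of them qualify in expectation. By Fact 2 and Cauchy–Schwarz, they are found at expected cost $\tilde O(1+\sqrt{Kd/R})$ per hash. Testing $H$ directly against all hashes takes no queries and $\tilde O(R^2K)$ arithmetic operations. We charge this purely classical work separately, to the table computations in Section 3.3.2.

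(b) Propose $j$ with probability proportional to $m_j=1/(RK)+c_j^2\mathbf 1[j\in H]$, and accept with probability $c_j^2/m_j$. The acceptance probability is at least $1/(2+2d/(RK))$. Fact 1 gives each sample at expected cost $\tilde O(1+\sqrt{d/(RK)})$.

(c) Sum over $H$ exactly. For uniform $j$, the variable $d\,c_j^2\mathbf 1[j\notin H]$ has second moment at most $d/(RK)$. Apply Fact 3 with $M=\sqrt{RKd}$ and take a median. ∎

#### 3.3.2 Blocks and their tables

Let $h_t$ be the vector after $t$ updates, and let $k$ be the largest power of two dividing $t$. At that moment we create the *block*
$$g=h_t-(1-\epsilon\tau)^kh_{t-k}=\sum_{u=1}^k\alpha_u\Phi_{i_u},\qquad0\le\alpha_u\le\epsilon,\qquad\|g\|\le2 .$$
Each $h_t$ is a combination of at most $L$ blocks with known coefficients in $[0,1]$. The sizes $k$ of all blocks sum to $\tilde O(T)$.

Number the terms of the block in uniformly random order. Write $a_u=X_{i_u}$, and give term $u$ the *level* $t_u=\lceil k/u\rceil$. Then $\sum t_u=\tilde O(k)$ and $\sum t_u^2=O(k^2)$. Except with probability $e^{1-L}$,
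$$\text{a fixed set of }m\ge1\text{ terms contains one with }u\le Lk/m. \tag{6}$$
Let $\omega_j=\max_ut_u|a_u(j)|$. Apply (6) to the $m$ largest entries of column $j$ in absolute value, for every $j$ and $m$. The $m$-th largest is then at most $L\omega_j/m$, so
$$\sum_u|a_u(j)|\le L^2\omega_j\quad\text{for all }j. \tag{7}$$

We compute the following tables, with $L$ independent copies of (T2)–(T4) for taking medians.

- **(T1)** For each $u$, a number $\nu_u\in[0,1]$ with $|\nu_u^2-\|a_u\|^2|\le\eta^2/(qt_u^2)$.
- **(T2)** For each $u$, a sketch with rates $\min\{1,qt_u^2a_u(j)^2/\eta^2\}$.
- **(T3)** For each $u$ with $\nu_u^2\ge3/4$ and each $l\in[q]$, a list of $t_u^2/\eta^2$ independent $\ell^2$ samples of $a_u$.
- **(T4)** Independent sketches $S_1,\dots,S_q$ with rates $\pi_j=\min\{1,\omega_j^2/\eta^2\}$.

The support of $S_l$ is the union over $u$ of the sets in Lemma 1(a), with $K=t_u^2/\eta^2$ and a common hash. So Lemma 1 builds all tables of the block with $\tilde O(k\sqrt{qd})$ queries. They mention $\tilde O(qk^2)$ columns in expectation, which we add to $\mathcal C$. All other work, including the hash tests on $H$ and the precomputations below, is classical and takes $\tilde O(\mathrm{poly}(q/\epsilon))$ time. Summing over blocks proves part 1 of Proposition 1.

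From now on $b=X_i$ is the row being evaluated. For a block $g=\bigoplus_rg^{(r)}$ define
$$g[x]=\sum_r\mu_{i,r}\langle g^{(r)},x^{\otimes r}\rangle=\sum_{u,r}\beta_{u,r}(a_u\cdot x)^r,\qquad\beta_{u,r}=\alpha_u\mu_{i_u,r}\mu_{i,r}.$$
Then $g[b]=\langle g,\Phi_i\rangle$, and $\sum_r|\beta_{u,r}|\le\epsilon$ for each $u$.

Assume $q\ge L^3$ until the end of Section 3.3.5. Then only degrees $r\in[q/4,q]$ occur in $g[x]$. Let $\gamma$ be the power of two in $[L/q,2L/q)$, so that $\gamma^2\le1/q$. Put $x_u=1-|a_u\cdot b|$. Call term $u$ *near* if $x_u\le\gamma$ and *far* otherwise, and let $m$ be the number of near terms. We may assume (6) for the near terms of every row $b$.

#### 3.3.3 Finding a pivot

A *pivot* is a vector $\pm a_u$ from some block, and its level is $t_u$. We also allow $0$ as a pivot of infinite level. Write $\Delta(c)=1-b\cdot c$, and note that $\|b-c\|^2\le2\Delta(c)$.

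**Lemma 2.** *Let $c,c'$ be pivots of level at least $M\ge1$, possibly from different blocks.*

- *(a) $b\cdot c$ can be estimated within $O(\eta)(\Delta(c)+1/q)/M$ at cost $\tilde O(\sqrt q\,M)$.*
- *(b) $b\cdot c'-b\cdot c$ can be estimated within $O(\eta)(\Delta(c)+\Delta(c')+1/q)/M$ at cost $\tilde O(M)$.*

*Proof.* Let $S$ be the sketch (T2) of a pivot $c$ of level $t$, and suppose $|v_j|\le2|c_j|$ for all $j$. By (4), $\langle Sv,Sz\rangle$ has mean $v\cdot z$ and variance at most $4\eta^2\|z\|^2/(qt^2)$. With probability $0.98$, $\|Sv\|\|Sz\|=O(\|v\|\|z\|)$. If $Sv$ is known, $\ell^2$ sampling and Fact 3 therefore estimate $v\cdot z$ at cost $\tilde O(M')$ within
$$O(\eta)\,\|z\|\Big(\frac{\|v\|}{M'}+\frac1{t\sqrt q}\Big). \tag{8}$$
If $Sz$ is also known, we precompute $\langle Sv,Sz\rangle$ and the first term disappears. Below, $v$ is determined by at most two pivots, so its sampling tables can be precomputed. The pair $(v,z)$ is determined by at most three signed rows of $X$, so the median argument of Section 2 applies.

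(a) Write $b\cdot c=\|c\|^2+c\cdot(b-c)$. Use (T1) for the first term, and (8) with $v=c$ and $M'=\sqrt qM$ for the second. The claim follows from $2\sqrt{\Delta(c)/q}\le\Delta(c)+1/q$.

(b) Write
$$b\cdot c'-b\cdot c=c\cdot(c'-c)+(c'-c)\cdot(b-c).$$
Precompute the first term with $v=c$ and $z=c'-c$. For the second, split $c'-c$ into two vectors according to whether $|c_j|\ge|c'_j|$. Apply (8) with $M'=M$, using the sketch of $c$ for one part and that of $c'$ for the other. Each of $\|c'-c\|^2$, $\|b-c\|^2$ and $1/q$ is $O(\Delta(c)+\Delta(c')+1/q)$, which gives the bound. ∎

**Lemma 3.** *For each block, a procedure of cost $\tilde O(\sqrt q+1/\sqrt{\epsilon\delta})$ either returns a pivot $c$ of the block with $\Delta(c)\le2\gamma$ and level at least $m/(2L)$, or returns nothing. In the second case $\epsilon m\le L\eta\delta$.*

*Proof.* For a bound $V$, the *candidates* are the pivots $\pm a_u$ with $u\le V$. We run the following descent. Start with $c=0$, and go through $x=1,\frac12,\frac14,\dots,\gamma$, maintaining $\Delta(c)\le4x$.

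At stage $x$, estimate $b\cdot c$ once by Lemma 2(a) with $M=1$. Lemma 2(b) then estimates $\Delta(c')$ for any candidate within $O(\eta)(x+\Delta(c'))$, at cost $\tilde O(1)$. Comparing with $3x/2$ gives a test that accepts if $\Delta(c')\le x$ and rejects if $\Delta(c')>2x$. Search for an accepted candidate using Fact 1. If one is found it becomes the new $c$, and otherwise the descent fails.

The descent costs $\tilde O(\sqrt q+\sqrt V)$. If it succeeds, then $\Delta(c)\le2\gamma$. It does succeed if some near term has $u\le V$.

Run it for $V=1,2,4,\dots$, up to the first $V\ge k\epsilon/(\eta\delta)$, and return the first success. If $m\ge1$, then (6) shows that a returned pivot has $u\le2Lk/m$, hence level at least $m/(2L)$. If nothing is returned, then $m=0$ or $Lk/m>k\epsilon/(\eta\delta)$. The cost bound follows from $k\le\epsilon^{-2}$. ∎

#### 3.3.4 Expanding about a pivot

**Lemma 4.** *Let $c$ be a pivot of the block $g$ with $\Delta(c)\le2\gamma$ and level $t\ge m/(2L)$. Let $\zeta$ be a given multiple of $\eta\epsilon/q$ with $|\zeta-b\cdot c|\le1/(2q)$, and put*
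$$b'=b+(\zeta-b\cdot c)\,c/\|c\|^2 .$$
*Then $g[b']$ can be estimated with error $\lesssim\eta\delta$ at cost $\tilde O(1/\delta)$.*

*Proof.* There are polynomially many triples $(i,c,\zeta)$, and we may round $\delta$ down to a power of two times $\epsilon$. By the median argument, it suffices to succeed with probability $3/4$ for a fixed choice.

Let $\rho=\|c\|^2$ and $z=b-c$. Let $\nu$ be the number (T1) for $c$, and let $x^\perp$ denote the component of $x$ orthogonal to $c$. From $\Delta(c)\le2\gamma$ we get
$$\rho\ge1-4\gamma,\qquad\|z\|^2\le4\gamma,\qquad|c\cdot z|\le4\gamma,\qquad\|b'-b\|\le1/q .$$
Let $\ell_l(x)$ be the average of $x_j/c_j$ over the $l$-th list (T3) of $c$. This functional is linear and $\ell_l(c)=1$. Hence
$$\mathbb E\ell_l(x)=c\cdot x/\rho,\qquad\operatorname{Var}\ell_l(x)=\operatorname{Var}\ell_l(x^\perp)\le2\eta^2\|x^\perp\|^2/t^2. \tag{9}$$
With $\theta^2=1-4\eta^2$, define linear maps $A_l:\mathbb R^d\to\mathbb R\oplus\mathbb R^d$ and vectors $\phi_l$ by
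$$A_lx=\big(\nu\ell_l(x),\ \theta S_l(x-\ell_l(x)c)\big),\qquad\phi_l=\big(\zeta/\nu,\ S_lz/\theta\big).$$
The pairs $(A_l,\phi_l)$ are independent and identically distributed. Set
$$w=\bigoplus_{r\le q}(A_1\otimes\cdots\otimes A_r)g^{(r)},\qquad\phi=\bigoplus_{r\le q}\mu_{i,r}\,\phi_1\otimes\cdots\otimes\phi_r .$$
We show that $\langle w,\phi\rangle$ is close to $g[b']$ and cheap to estimate.

*Step 1: the mean.* Let
$$Y_l(a)=\langle A_la,\phi_l\rangle=\zeta\ell_l(a)+\langle S_l(a-\ell_l(a)c),S_lz\rangle .$$
By (4) and (9), $\mathbb EY_l(a)=\zeta(a\cdot c)/\rho+a^\perp\cdot b=a\cdot b'$. So
$$\langle w,\phi\rangle=\sum_{u,r}\beta_{u,r}\prod_{l\le r}Y_l(a_u) \tag{10}$$
has mean $g[b']$.

*Step 2: the variance.* Let $\Gamma_{uu'}=\operatorname{Cov}(Y_1(a_u),Y_1(a_{u'}))$, and write $\ell=\ell_1$ and $f_u=a_u-\ell(a_u)c$. Conditioning on $\ell$ and using (4),
$$\Gamma_{uu'}=(\zeta-c\cdot z)^2\operatorname{Cov}(\ell(a_u),\ell(a_{u'}))+\mathbb E\sum_{j:\pi_j>0}f_u(j)f_{u'}(j)z_j^2\Big(\frac1{\pi_j}-1\Big).$$
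For the first term we use (9) and $\|a_u^\perp\|\le\sqrt{2x_u}+2\sqrt\gamma$. For the second we use $1/\pi_j-1\le\eta^2/\omega_j^2$ and $\mathbb E\ell(a_u)^2=O(1)$. Moreover, by (7) and $|c_j|\le\omega_j/t$, every set $P$ of terms satisfies
$$\sum_{u\in P}|f_u(j)|\le\omega_j\Big(L^2+\frac1t\sum_{u\in P}|\ell(a_u)|\Big).$$
Together these give
$$\sum_{u,u'\in P}|\Gamma_{uu'}|=O(\eta^2)\Big[\frac1{t^2}\Big(\sum_{u\in P}\sqrt{x_u+\gamma}\Big)^2+\gamma\Big(L^2+\frac{|P|}t\Big)^2\Big]. \tag{11}$$

Take $P$ to be the near terms. Then $|P|\le2Lt$, so (11) is $\lesssim\eta^2/q$. In particular each $|\Gamma_{uu'}|\le1/q$. Put $e_u=a_u\cdot b'$, so $|e_u|\le1+1/q$. For $r\le r'\le q$,
$$\Big|\operatorname{Cov}\Big(\prod_{l\le r}Y_l(a_u),\prod_{l\le r'}Y_l(a_{u'})\Big)\Big|=\big|(e_ue_{u'}+\Gamma_{uu'})^r-(e_ue_{u'})^r\big|\,|e_{u'}|^{r'-r}=O(q|\Gamma_{uu'}|).$$
So the near terms of (10) have total variance $O(\epsilon^2q)\sum_{u,u'\in P}|\Gamma_{uu'}|\lesssim\eta^2\epsilon^2$.

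For a far term, (11) with $P=\{u\}$ gives $\Gamma_{uu}\lesssim\eta^2x_u$. Also $|e_u|\le1-x_u/2$. Hence $\mathbb EY_l(a_u)^2\le1-x_u/2\le1-\gamma/2$. Since $r\ge q/4$, each far product in (10) has second moment at most $e^{-L/8}$. The far terms therefore have total standard deviation at most $k\epsilon e^{-L/16}\le\eta\epsilon$.

By Chebyshev's inequality, $|\langle w,\phi\rangle-g[b']|\lesssim\eta\epsilon$ with probability $0.99$.

*Step 3: the norms.* For every $x\in\mathbb R^d$, (9) gives
$$\mathbb E\|A_lx\|^2\le\frac{\nu^2}\rho\|x-x^\perp\|^2+\theta^2\|x^\perp\|^2+2\operatorname{Var}\ell_l(x)\le(1+1/q)\|x\|^2 .$$
Thus $\mathbb EA_l^\top A_l\preceq(1+1/q)I$. By independence, $\mathbb E\|w\|^2\le e\|g\|^2=O(1)$.

Next, $\|z\|^2=\|b^\perp\|^2+(c\cdot z)^2/\rho$, and both $\gamma^2$ and $\eta^2\gamma$ are $O(1/q)$. Therefore
$$\mathbb E\|\phi_l\|^2\le\frac{\zeta^2}{\nu^2}+\frac{\|z\|^2}{\theta^2}=\frac{(b\cdot c)^2}\rho+\|b^\perp\|^2+O(1/q)\le1+O(1/q),$$
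and so $\mathbb E\|\phi\|^2=O(1)$.

*Step 4: truncation.* A coordinate of $\phi$ is indexed by $J=(r;j_1,\dots,j_r)$ with $j_l\in\{0\}\cup[d]$, where $0$ indexes the scalar component. Let $|J|$ count the nonzero $j_l$. Then
$$\mathbb E\sum_J2^{|J|}\phi_J^2\le\max_{r\le q}\Big(\frac{\zeta^2}{\nu^2}+\frac{2\|z\|^2}{\theta^2}\Big)^r\le(1+O(\gamma))^q=e^{O(L)} .$$
Let $\phi'$ keep only the coordinates with $|J|\le R$. For a suitable $R=O(L)$ we get $\mathbb E\|\phi-\phi'\|^2\le e^{-L}$. Each coordinate of $\phi'$ is computed from $\zeta$ and $O(L)$ entries of $b$, at cost $\tilde O(1)$.

*Step 5: estimation.* The vector $w$ does not depend on $i$ or $\zeta$. Each of its homogeneous parts is a sum of $k$ known product vectors. So $\|w\|$ and all marginals of the distribution $w_J^2/\|w\|^2$ are computable in time $\tilde O(\mathrm{poly}(q/\epsilon))$. When the block is created, we draw and store $\lceil(\eta\epsilon)^{-2}\rceil$ independent $\ell^2$ samples of $w$, for each pivot that has lists (T3).

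Let $Z=\|w\|^2\phi'_J/w_J$ for a uniformly random stored sample $J$. By Steps 3 and 4 and the Markov and Chebyshev inequalities, with probability $0.9$ the tables are such that $Z$ has mean $\langle w,\phi\rangle\pm O(\eta\epsilon)$ and second moment $O(1)$. Fact 3 with $M=1/(\eta\delta)$ finishes the proof. ∎

#### 3.3.5 Proof of Proposition 1

It remains to control the difference between $g[b']$ and $g[b]$.

**Lemma 5.** *Let $G=\min\{1,\epsilon(m+\eta)\}$. If $x,x'$ are within distance $1/q$ of $b$ and $|\xi|\le1/q$, then*
$$|g[b]|=O(G),\qquad|g[x]-g[x']|=O(qG\|x-x'\|),$$
$$\big|g[(1+\xi)b]-(1+\xi)^{q_i}g[b]\big|=O(L\sqrt q\,|\xi|\,G).$$

*Proof.* For the degrees $r$ that occur, $\|x^{\otimes r}-x'^{\otimes r}\|=O(q\|x-x'\|)$. By narrowness, $|(1+\xi)^r-(1+\xi)^{q_i}|=O(L\sqrt q|\xi|)$. Cauchy–Schwarz and $\|g\|\le2$ give all three bounds with $1$ in place of $G$.

Alternatively, bound each term $u$ separately. A near term satisfies the bounds with $\epsilon$ in place of $G$. A far term gains a further factor $(1-\gamma/2)^{q/4-1}=e^{-\Omega(L)}\le\eta/k$. Summing gives the bounds with $\epsilon(m+\eta)$. ∎

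*Proof of Proposition 1, part 2.* Write $h=\sum_I\vartheta_Ig_I$ with at most $L$ blocks and $\vartheta_I\in[0,1]$. Apply Lemma 3 to each block, and discard those without a pivot. They have $G_I\lesssim\eta\delta$. So the sum $H=\sum_I\vartheta_Ig_I[b]$ over the remaining blocks satisfies $|H-\langle h,\Phi_i\rangle|\lesssim\eta\delta$. If no block remains, return $\tau$.

Let $c_I$ be the pivots, $t_I$ their levels, and $c_*$ one of the highest level $t_*$. Put
$$M_I=\min\Big\{t_I,\frac1\delta\Big\},\qquad M_*=\min\Big\{t_*,\ 1+\frac{\tau+q^{-1/2}}\delta\Big\}.$$
Then $\sqrt qM_*\ge M_I$ and $G_I\lesssim\min\{1,\epsilon t_I\}\le\delta M_I$.

Estimate $b\cdot c_*$ once by Lemma 2(a) with $M_*$, and call the error $\xi$. Add to it the estimate of $b\cdot c_I-b\cdot c_*$ from Lemma 2(b) with $M_I$, and round to a multiple $\zeta_I$ of $\eta\epsilon/q$. Then
$$\zeta_I=b\cdot c_I+\xi+\xi_I,\qquad|\xi|\lesssim\frac\eta{qM_*},\qquad|\xi_I|\lesssim\frac\eta{qM_I}.$$
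The error $\xi$ is the same for all blocks.

Lemma 4 estimates $g_I[b_I]$, where $b_I=b+(\xi+\xi_I)c_I/\|c_I\|^2$. Since $\big\|c_I/\|c_I\|^2-b\big\|=O(\sqrt\gamma)$,
$$\|b_I-(1+\xi)b\|\lesssim\frac{|\xi|}{\sqrt q}+|\xi_I|\lesssim\frac\eta{qM_I}.$$
Also $\sqrt q|\xi|\lesssim\eta/M_I$. By Lemma 5,
$$\big|g_I[b_I]-(1+\xi)^{q_i}g_I[b]\big|\lesssim\eta G_I/M_I\lesssim\eta\delta .$$
Let $\hat H$ combine the block estimates with the coefficients $\vartheta_I$. Since $|(1+\xi)^{q_i}-1|\lesssim\eta/M_*$,
$$|\hat H-H|\lesssim\eta\big(\delta+|H|/M_*\big).$$
If $M_*=t_*$, then $|H|\lesssim\epsilon t_*$ gives $|H|/M_*\lesssim\delta$. Otherwise $M_*\ge(\tau+\delta)/\delta$, and $|H|\le\tau+\delta+|v_i|$ gives $|H|/M_*\le\delta+|v_i|$. In both cases $\hat v_i=\tau-\hat H$ satisfies (5).

The estimate of $b\cdot c_*$ costs $\tilde O(\sqrt q(1+\tau/\delta)+1/\delta)$. The other calls to Lemmas 2 and 4 cost $\tilde O(1/\delta)$. Adding Lemma 3 and using $1/\delta\le1/\sqrt{\epsilon\delta}$ gives the stated cost. All entries of $b$ are read through sketches, so they lie in $\mathcal C$.

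Finally, suppose $q<L^3$. No pivot is needed. In the proof of Lemma 4 take $A_l=S_l$ and $\phi_l=S_lb$. Then $\mathbb EY_l(a_u)=a_u\cdot b$. By (4) and (7), the sum over *all* pairs of terms satisfies $\sum|\Gamma_{uu'}|\le L^4\eta^2\lesssim\eta^2/q$. So the argument for near terms in Step 2 applies to the whole block. Clearly $\mathbb E\|w\|^2\le4$ and $\mathbb E\|\phi\|^2\le1$, and each coordinate of $\phi$ involves at most $q=\tilde O(1)$ entries of $b$. Step 5, with $\phi'=\phi$, estimates each $g_I[b]$ with error $\lesssim\eta\delta$ at cost $\tilde O(1/\delta)$. This implies (5). ∎

## 4 Applications

### 4.1 Polynomial and Gaussian kernels

*Proof of the upper bounds in Theorem 1.* The vectors $\Phi_i=y_iX_i^{\otimes q}$ are narrow. So Theorem 2 with accuracy $\epsilon/8$ handles the polynomial kernel.

For the Gaussian kernel let $\lambda_i=\|X_i\|^2/s^2$ and $\hat X_i=X_i/\|X_i\|$, with $\hat X_i=0$ if $X_i=0$. Let $P_i$ be the Poisson distribution of mean $\lambda_i$. Expanding $\exp(X_i\cdot X_{i'}/s^2)$ gives
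$$\mathcal K(X_i,X_{i'})=\sum_r\sqrt{P_i(r)P_{i'}(r)}\,(\hat X_i\cdot\hat X_{i'})^r .$$
So we may take $\Psi(X_i)=\bigoplus_r\sqrt{P_i(r)}\,\hat X_i^{\otimes r}$.

By the Poisson tail bound, all but $\epsilon^4$ of the mass of $P_i$ lies within $D_i=\Theta\big(\sqrt{\lambda_i\log(1/\epsilon)}+\log(1/\epsilon)\big)$ of $\lambda_i$. Delete the other degrees and put $q_i=\lceil\lambda_i+D_i\rceil$. The resulting signed vectors are narrow of degree $O(s^{-2}+\log(1/\epsilon))$ over the rows $\hat X_i$, and each has moved by at most $\epsilon^2$.

Apply Theorem 2 to them. Since $\|\alpha\|_1\le1/\epsilon$, restoring the deleted degrees moves $\bar h$ by at most $\epsilon$. Hence $\alpha/(1+\epsilon)$ is an $O(\epsilon)$-classifier, and we rescale $\epsilon$. ∎

### 4.2 Quadratic problems in feature space

**Corollary 1.** *For both kernels, the $\ell^2$-margin SVM $\max_w\min_i\big(2y_i\langle w,\Psi(X_i)\rangle-\|w\|^2\big)$ can be solved within $\epsilon$ with complexity (3). So can the Gaussian minimum enclosing ball $\min_w\max_i\|w-\Psi(X_i)\|^2$.*

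*Proof.* Optimizing over $\|w\|$ shows that the SVM value is $\sigma^2$. The binary search supplies a number $\hat\sigma\ge\sigma-O(\epsilon)$ that is at most the margin of $\bar h$. Then $w=\max\{\hat\sigma,0\}\bar h$ has value at least $\sigma^2-O(\epsilon)$. For unit feature vectors and all labels $+1$, the enclosing-ball objective is $1$ minus the SVM objective. ∎

## 5 Quantum lower bounds

We use two known results on the bounded-error quantum query complexity $\mathsf Q$.

- Distinguishing Hamming weight $k-1$ from $k$ on $N$ bits takes $\Theta(\sqrt{k(N-k+1)})$ queries [19, 21].
- For partial Boolean functions, $\mathsf Q(F\circ f)=\Theta(\mathsf Q(F)\mathsf Q(f))$; see [22, 23] and [17, Appendix F].

**Lemma 6.** *There is a constant $\chi\in(0,1/2]$ with the following property. Let $f$ be a partial Boolean function and $1\le k\le\chi N$. Suppose we are given $N$ inputs of $f$, of which $k-1$ or $k$ are* special, *meaning that $f=1$. Producing, with probability $0.65$, a list of at most $\chi N$ indices that contains all the special ones requires $\Omega(\sqrt{Nk}\,\mathsf Q(f))$ queries.*

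*Proof.* Deciding whether there are $k-1$ or $k$ special inputs takes $\Omega(\sqrt{Nk}\,\mathsf Q(f))$ queries, even with success probability $0.6$. Given the list, it can be decided with error $0.01$ using $O(\sqrt{\chi Nk}\,\mathsf Q(f))$ queries. For small $\chi$ this is less than half of the lower bound. ∎

Our lists consist of the rows with large coefficients. Because $\alpha\ge0$, every $\epsilon$-classifier satisfies
$$\sigma\|\alpha\|_1\le\langle\bar h,h^*\rangle\le1. \tag{12}$$
In Theorems 3 and 4 we assume the conditions on $\epsilon,n,d$ from Theorem 1. Spare columns are filled with zeros. Spare rows are filled with copies of an existing row, whose coefficients we add together.

### 5.1 Dependence on the number of points

**Theorem 3.** *For both kernels, finding an $\epsilon$-classifier requires $\Omega(\sqrt n/\epsilon^2+\sqrt{qn}/\epsilon^{3/2})$ queries, even when all rows are unit vectors.*

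*Proof.* On unit vectors $\mathcal K(a,b)=\kappa(a\cdot b)$, where $\kappa(t)=t^q$ or $\kappa(t)=e^{(t-1)/s^2}$. Condition (1) depends only on the Gram matrix. So we may let $\Psi$ be a feature map of the kernel $\kappa(a\cdot b)$ on the whole ball. In both cases
$$\kappa(1)=1,\qquad|\kappa'|\le q\ \text{ on }[-1,1],\qquad\kappa'\ge q/4\ \text{ on }[1-\tfrac1{2q},1]. \tag{13}$$
Let $p=\lfloor1/(400\epsilon)\rfloor$ and $\varphi=1/p\ge400\epsilon$.

Both constructions start from at most $n$ strings of signs. Repeat each string to a common length $D\in[d/2,d-1]$, permute its positions independently at random, and divide by $\sqrt D$. This gives unit vectors $x_i$, whose entries cost one query each. With $\mathbf u=(1,\dots,1)/\sqrt D$, the number $\mathbf u\cdot x_i$ is the mean of string $i$. By Hoeffding's bound for the hypergeometric distribution, with probability $0.99$,
$$|x_i\cdot x_{i'}-(\mathbf u\cdot x_i)(\mathbf u\cdot x_{i'})|\le\epsilon^2/q\quad\text{for all }i\ne i'. \tag{14}$$

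*The term $\sqrt n/\epsilon^2$.* Take $N=\lfloor n/2\rfloor$ strings of length $2p$. Ordinary strings have mean $\varphi$ and special strings have mean $0$, so $\mathsf Q(f)=\Theta(p)$. Let $k=p^2$ and $\beta=1/(4q)$. String $i$ gives the two rows $(\sqrt{1-\beta},\pm\sqrt\beta x_i)$, with labels $\pm1$ and coefficients $\alpha_i^\pm$. For unit $x$ define
$$\psi(x)=\tfrac12\big[\Psi(\sqrt{1-\beta},\sqrt\beta x)-\Psi(\sqrt{1-\beta},-\sqrt\beta x)\big],$$
$$\kappa_o(t)=\tfrac12\big[\kappa(1-\beta+\beta t)-\kappa(1-\beta-\beta t)\big].$$
Then $\langle\psi(x),\psi(x')\rangle=\kappa_o(x\cdot x')$. The inner product of $\psi(x)$ with either signed feature vector of string $i$ is $\kappa_o(x\cdot x_i)$. By (13), $\kappa_o(t)/t\in[1/16,1/4]$.

Consider $h=\psi(\mathbf u)+\varphi\sum_{i\text{ special}}\psi(x_i)$. By (14) and $k\epsilon^2\le1/8$, we have $\|h\|\le2$, and its inner product with every signed feature vector is at least $\varphi/16-\varphi k\epsilon^2/4\ge\varphi/32$. Hence $\sigma\ge\varphi/64\ge2\epsilon$, and (12) gives $\|\alpha\|_1\le1/\epsilon$.

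For a special $i$, averaging its two constraints and using (14) gives
$$\epsilon\le\langle\bar h,\psi(x_i)\rangle\le\tfrac14(\alpha_i^++\alpha_i^-)+\tfrac14\epsilon^2\|\alpha\|_1 .$$
So $\alpha_i^++\alpha_i^-\ge\epsilon$. At most $\epsilon^{-2}\le\chi N$ strings have this property. Lemma 6 gives the bound $\Omega(p\sqrt{Nk})=\Omega(\sqrt n/\epsilon^2)$.

*The term $\sqrt{qn}/\epsilon^{3/2}$.* Take $n$ strings of length $16qp$. Ordinary strings have $p$ minus signs and special strings have $p+1$, so $\mathsf Q(f)=\Theta(p\sqrt q)$. Their means are
$$m_0=1-\frac1{8q}\qquad\text{and}\qquad m_1=m_0-\frac\varphi{8q}.$$
Let $k=\lfloor2^{-15}p\rfloor$. The rows are the $x_i$, all labeled $+1$. Put $\sigma_j=\|\Psi(m_j\mathbf u)\|=\sqrt{\kappa(m_j^2)}$. By (13), $\sigma_j\in[1/\sqrt2,1]$ and $\sigma_0-\sigma_1\ge\varphi/64$.

The unit vector $h_0=\Psi(m_0\mathbf u)/\sigma_0$ has inner product $\sigma_0$ with each ordinary feature vector, and at least $\sigma_0-\varphi/4$ with each special one. For special $i$ let $r_i=\Psi(x_i)-\Psi(m_1\mathbf u)$. It is orthogonal to $\Psi(t\mathbf u)$ for every $|t|\le1$. By (13) and (14),
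$$\langle r_i,\Psi(x_i)\rangle=\|r_i\|^2=1-\kappa(m_1^2)\in[\tfrac1{32},1],\qquad|\langle r_i,\Psi(x_{i'})\rangle|\le\epsilon^2\quad(i'\ne i).$$
Consider $h=h_0+8\varphi\sum_{i\text{ special}}r_i$. Its inner product with every feature vector is at least $\sigma_0-8\varphi k\epsilon^2\ge\sigma_0-\varphi/512$. Also $\|h\|^2\le1+128\varphi^2k$, so $\|h\|\le1+\varphi/512$. Hence
$$\sigma\ge\sigma_0-\varphi/256\ge\sigma_1+3\epsilon,$$
and (12) gives $\|\alpha\|_1\le2$. For a special $i$,
$$\sigma_1+2\epsilon\le\langle\bar h,\Psi(x_i)\rangle=\langle\bar h,\Psi(m_1\mathbf u)\rangle+\langle\bar h,r_i\rangle\le\sigma_1+\alpha_i+2\epsilon^2 .$$
So $\alpha_i\ge\epsilon$, which holds for at most $2/\epsilon\le\chi n$ rows. Lemma 6 gives the bound $\Omega(p\sqrt{qnk})=\Omega(\sqrt{qn}/\epsilon^{3/2})$. ∎

### 5.2 Dependence on the dimension

**Theorem 4.** *For the polynomial kernel, finding an $\epsilon$-classifier requires $\Omega(\sqrt{qd}/\epsilon^2)$ queries.*

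*Proof.* Let $\beta=\chi/32$, $N=\lfloor(\beta/\epsilon)^2\rfloor$ and $k=\lfloor\beta N\rfloor$. Take $N$ strings in $\{0,1\}^d$, of weight $2q$ if ordinary and $2q-1$ if special. Then $\mathsf Q(f)=\Theta(\sqrt{qd})$.

Permute each string independently at random, divide it by $\sqrt{2q}$, and label it $+1$. With probability at least $1-2N^2q^2/d\ge0.99$ the supports are disjoint. The feature vectors are then orthogonal. Their squared norms $\rho_i$ are $1$ for ordinary rows and $(1-\frac1{2q})^q\in[1/2,e^{-1/2}]$ for special rows. So
$$\sigma=\Big(\sum_i1/\rho_i\Big)^{-1/2}\ge\frac{1-\beta}{\sqrt N},\qquad\alpha_i\rho_i\ge\sigma-\epsilon\ge\frac{1-2\beta}{\sqrt N}\quad\text{for all }i .$$
Every special row therefore belongs to the list $\mathcal L=\{i:\alpha_i\ge1.5/\sqrt N\}$.

We have $\alpha_i^2\rho_i\ge(1-4\beta)/N$ for all $i$, and $\alpha_i^2\rho_i\ge9/(8N)$ on $\mathcal L$. Hence
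$$1\ge\|\bar h\|^2=\sum_i\alpha_i^2\rho_i\ge1-4\beta+\frac{|\mathcal L|}{8N},$$
so $|\mathcal L|\le\chi N$. Lemma 6 gives the bound $\Omega(\sqrt{Nk}\sqrt{qd})=\Omega(\sqrt{qd}/\epsilon^2)$. ∎

Theorems 3 and 4 complete the proof of Theorem 1.

### 5.3 The Gaussian kernel needs the norms

**Proposition 2.** *Without the norm oracle, finding a $0.1$-classifier for the kernel $\exp(-\|a-b\|^2)$ requires $\Omega(\sqrt{nd})$ queries when $n\ge4/\chi$.*

*Proof.* Let ordinary rows be zero and special rows be standard basis vectors, all labeled $+1$. Take $k=1$, so $\mathsf Q(f)=\Theta(\sqrt d)$. Here $\sigma\ge\sqrt{(1+e^{-1})/2}>0.82$, so $\|\alpha\|_1<1.22$. A special row has $\alpha_i+\|\alpha\|_1/e\ge0.72$, hence $\alpha_i>1/4$. At most four rows have such a coefficient, and Lemma 6 applies. ∎

The Gaussian case of [1, Theorem 1] should accordingly be read with the known-norm assumption of [2].

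## 6 Conclusion

On large data, we have determined the quantum query complexity of polynomial-kernel classification in all four parameters $n$, $d$, $q$ and $\epsilon$, up to logarithmic factors. The same holds for the Gaussian kernel when $d\le\epsilon n$. Some questions remain open.

- Is the term $\sqrt d/(s\epsilon^2)$ necessary for the Gaussian kernel? Theorem 4 hides its information in the norms of the rows, so it does not apply.
- Can the additive terms in (3) be removed, and can the time bound be achieved without quantum-readable memory?
- Our lower bounds concern nonnegative support-vector expansions. Do they hold for every representation of the classifier?
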